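\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\ev}{\varepsilon_{\mathsf{vel}}}
\newcommand{\oM}{\overline{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\im}{Im}

\title{Optimal Total Variation Guarantees for Flow Models\\ from Velocity Estimates Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

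\begin{abstract}
A flow model generates samples by integrating a learned velocity field. Training controls only the average error of this field, which does not control the total variation error of standard solvers. Known guarantees therefore require a learned score, require control of the derivatives of the learned field, or lose a power of the training error. We show that none of these is necessary. Suppose the true flow in $\R^d$ is analytic at scale $r$ around typical points and has speed $M=Lr$. Given any measurable velocity estimate with mean error $\ev$, our training-free sampler has total variation error $\widetilde O(\delta+\sqrt d\,\ev/r)$ after $\widetilde O\big(\sqrt d\,L\,(d^{3/2}L/\delta)^{1/K}\big)$ evaluations, for every fixed even $K$. We prove that the term $\sqrt d\,\ev/r$ is optimal among all samplers, up to logarithmic factors, when $\ev$ is below about $r/d$. For stochastic interpolants of bounded speed, with arbitrary couplings and a large class of noise laws, the upper bound needs no smoothness of the data. The sampler perturbs all evaluation points of a step with one noise vector, and updates that vector so that every evaluation acts as a volume-preserving map.
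\end{abstract}

\tableofcontents

\section{Introduction}

Flow matching \citep{lipman}, rectified flow \citep{liu-rf}, stochastic interpolants \citep{av,abv} and Poisson flows \citep{pfgm} share one design. A path of densities $(p_t)_{t\in[0,1]}$ joins a source to a target. A velocity field that transports mass along this path is fitted by regression. A sample is then produced by solving an ordinary differential equation (ODE) driven by the fitted field. Since regression controls only the average error of the field under $p_t$, one would like a sampling guarantee in terms of that quantity alone.

For Gaussian diffusion models such guarantees are well developed. An $L^2$-accurate network suffices for sampling in total variation \citep{chen-easy}, for second-order acceleration \citep{licai}, and even for a cost polylogarithmic in the accuracy \citep{fors}. These results use a special feature of the heat flow: its velocity is a multiple of the score $\nabla\log p_t$. The sampler can therefore add fresh noise, which hides the errors of the network, and compensate for that noise with the same network.

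For a general flow the velocity does not reveal the score. The zero field, for instance, is a valid velocity for every constant path. Without added noise, a small average error protects against very little. \citet{li-sharp} give an accurate estimate for which the standard deterministic sampler has a large total variation error, and \citet{zhou-neg} shows that Euler's method can also diverge in Wasserstein distance. The available positive results fall into three groups, summarized in Table~\ref{tab}.
\begin{itemize}
\item \emph{Conditions on derivatives of the estimate.} If the learned field is $\widehat L$-Lipschitz, the Wasserstein error is at most $e^{O(\widehat L)}$ times the velocity error \citep{av,benton}. Total variation bounds assume that its Jacobian or divergence is accurate \citep{liu-ode,huang-div}, or that its higher derivatives are bounded \citep{hhl}.
\item \emph{Access to the score.} With an estimate of the score as well, one can run a stochastic differential equation (SDE) and bound the KL divergence \citep{abv}. In general this requires training a second model.
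\item \emph{Uncompensated noise.} One may set the score estimate to zero in the bound of \citet{abv} and optimize the diffusion coefficient. If $\varepsilon$ is the $L^2$ velocity error and the Fisher information of $p_t$ is of order $r^{-2}$, this gives total variation error $\sqrt{\varepsilon/r}$ in continuous time. The bias of the noise costs a square root.
\end{itemize}
Recent statistical analyses of flow matching still choose between the first two options; see the discussion in \citet{cbb}. This leaves the following question open.
\begin{center}
\emph{How accurately can a general flow be sampled when only the mean error of its velocity\\ is controlled, and can a high-order method reach that accuracy?}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Sampler & Error due to estimation & Evaluations & Extra requirement\\
\hline
ODE \citep{benton} & $e^{\widehat L}\varepsilon$ (in $W_2$) & continuous time & Lipschitz estimate\\
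SDE \citep{abv} & $\varepsilon+\varepsilon_{\mathsf{score}}$ & continuous time & learned score\\
SDE with zero score & $\sqrt{\varepsilon/r}$ & continuous time & none\\
\textbf{Theorem~\ref{thm:main}} & $\sqrt d\,\varepsilon/r$ & $\sqrt dL(d^{3/2}L/\delta)^{1/K}$ & none\\
\hline
Heun \citep{liu-ode} & $\sqrt d\,\varepsilon+\varepsilon_{\mathsf{Jacobi}}$ & $d^{3/2}/\delta^{1/2}$ & smooth estimate\\
\textbf{Theorem~\ref{thm:interp}} & $\sqrt d\,\varepsilon$ & $d^{1+2/K}/\delta^{1/K}$ & none\\
\hline
\end{tabular}
\caption{Guarantees for velocity error $\varepsilon$ and discretization error $\delta$, omitting logarithmic factors. Errors are in total variation except in the first row. The last column concerns the learned model. The last two rows are for interpolants with noise of constant order and displacement of order $\sqrt d$.}
\label{tab}
\end{table}

\subsection{Contributions}

We answer this question for flows that are analytic around typical points.
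\begin{itemize}
\item We give a sampler of arbitrary order whose error is linear in the mean velocity error, up to logarithmic factors (Theorem~\ref{thm:main}). The estimate may be any measurable function, and nothing grows exponentially in a Lipschitz constant.
\item We prove a matching lower bound in the high-accuracy regime, including the factor $\sqrt d$ (Theorem~\ref{thm:lower}). It holds for samplers with unlimited access to the estimate.
\item We show that the upper bound applies to stochastic interpolants without any smoothness of the data, for arbitrary couplings and for noise that need not be Gaussian (Theorem~\ref{thm:interp}).
\end{itemize}

Our starting point is an idea of \citet{licai}. In their accelerated diffusion sampler, two evaluations of the network are perturbed by the \emph{same} Gaussian vector. The perturbation lets a change of measure transfer the average error to the evaluation points, and its effect cancels to leading order when the evaluations are combined. They also clip the correction, and they establish smoothness only around typical points. We use all three devices.

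Their step ends by adding fresh noise to the iterate, which is what converts errors in position into errors in distribution. That is valid because their path is a heat flow, and it is not available to us. Our new observation is that the noise in the evaluation points can do this job by itself. After each evaluation we move the iterate and the noise vector together, so that the evaluation point stays fixed. The resulting map preserves volume however rough the estimate is. An error in the estimate then merely translates a smooth conditional density.

\subsection{Other related work}

\paragraph*{Convergence theory for ODE samplers.}
\citet{chen-ode} stabilize the probability flow ODE with Langevin corrector steps, which use the score. For Gaussian diffusion, \citet{heroism} obtain $\widetilde O(d^{1+2/K}\delta^{-1/K})$ evaluations under a Jacobian accuracy assumption. Theorem~\ref{thm:interp} has the same exponents without that assumption. When the path is a Gaussian diffusion, the score-based sampler of \citet{fors} is better than ours, and we claim no improvement there. \citet{zhou-ng} develop a sampling theory for flow matching from non-Gaussian sources. We have not compared their statements with Theorem~\ref{thm:interp}, and we claim no priority for treating such sources. Theorems~\ref{thm:main} and~\ref{thm:lower} assume no interpolant structure.

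\paragraph*{Origins of the tools.}
Volume-preserving shears are the additive coupling layers of \citet{nice}. Doubling the state to obtain explicit invertible integrators appears in \citet{pihajoki} and, for diffusion inversion, in \citet{edict}. We raise the order with the composition of \citet{suzuki}. Recovering a value from evaluations along a random line is the classical self-correction of polynomials \citep{glrsw}. The lower bound uses a random trigonometric polynomial of the kind studied in \citet{kahane}.

\subsection{Notation}

For $a,b\in\C^d$, $\|a\|$ is the Euclidean norm and $a\cdot b=\sum_ia_ib_i$ is the bilinear product. For matrices, $\|\cdot\|$ is the operator norm. For a pair $\omega=(x,\xi)$ we set $\|\omega\|_*=\max\{\|x\|,\|\xi\|\}$. We write $F_\#\mu$ for the image of $\mu$ under $F$, $\TV$ for total variation distance, and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. The notation $\widetilde O$ hides logarithmic factors and constants depending on the order $K$.

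\subsection{Organization}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:results} describes the sampler and states the theorems. Section~\ref{sec:analysis} derives the upper bounds from four lemmas, and Section~\ref{sec:discussion} lists what remains open. The lemmas and the lower bound are proved in the appendices.

\section{Problem formulation}\label{sec:problem}

\subsection{Preliminaries}

\paragraph*{Flows.}
A \emph{flow} consists of positive probability densities $p_t$ and vector fields $v_t^\star$ on $\R^d$, continuously differentiable in $(x,t)\in\R^d\times[0,1]$, such that
\begin{equation}\label{eq:cont}
\partial_tp_t+\dive(p_tv_t^\star)=0.
\end{equation}

\paragraph*{Sampling task.}
The sampler receives one draw $Y_0\sim p_0$ and may evaluate an estimate $v_t(x)$ of $v_t^\star(x)$ at points and times of its choice. It must output a point whose law is close to $p_1$ in total variation. It has no access to the densities or their gradients.

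\subsection{Assumptions}

\paragraph*{Velocity estimation.}
We require only the following of the estimate.

\begin{assumption}\label{as:error}
The map $(x,t)\mapsto v_t(x)$ is Borel measurable, and
\[
\int_0^1\varepsilon_t\dd t\le\ev,\qquad\text{where}\quad\varepsilon_t:=\E_{X\sim p_t}\|v_t(X)-v_t^\star(X)\|.
\]
\end{assumption}

By Jensen's inequality, one may take $\ev$ to be the square root of the excess regression loss.

\paragraph*{The true flow.}
We consider two alternative conditions. The first is a regularity condition on a general flow.

\begin{assumption}\label{as:flow}
There are $M\ge r>0$ such that the following holds for every $t\in[0,1]$ and $q\ge1$. With probability at least $1-e^{-q}$ over $x\sim p_t$, the functions $\log p_{t'}(x')$ and $v^\star_{t'}(x')$ extend holomorphically to
\[
\Big\{(x',t')\in\C^d\times\C:\ \|x'-x\|<\frac rq,\ \ |t'-t|<\frac r{Mq^2}\Big\},
\]
and on this set $|\log p_{t'}(x')-\log p_t(x)|\le1$ and $\|v^\star_{t'}(x')\|\le Mq$.
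\end{assumption}

We write $L:=M/r\ge1$. By Cauchy's estimate, $L$ bounds the Lipschitz constant of $v^\star$ at typical points, up to powers of $q$. The dependence on $q$ allows Gaussian tails and velocities of linear growth. The field need not be a gradient, and its trajectories may be chaotic.

The second condition describes a stochastic interpolant. It places no smoothness requirement on the data.

\begin{assumption}\label{as:interp}
The density $p_t$ is the law of $X_t=I_t+Z$, and $v_t^\star(x)=\E[\dot I_t\mid X_t=x]$, where the random path $(I_t)$ in $\R^d$ and the noise $Z$ are independent and satisfy the following.
\begin{enumerate}
\item[(a)] For some $R\ge1$, the path almost surely extends holomorphically to the complex $1/R$-neighborhood of $[0,1]$, with $\|\dot I\|\le R$ there.
\item[(b)] $Z$ has density $f=e^{-V}$, where $V$ extends holomorphically to $\{\|\im z\|<1\}$, with $\|\nabla^2V\|\le1$ there.
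\end{enumerate}
\end{assumption}

Part (a) holds for $I_t=(1-t)U_0+tU_1$, where $(U_0,U_1)$ is any coupling with $\|U_1-U_0\|\le R$. This is conditional flow matching as in \citet{tong}. An interpolant with a known positive noise schedule takes the form $I_t+Z$ after dividing by the schedule, and $R$ then depends on the smallest noise level. Part (b) holds for standard Gaussian noise. After rescaling space by a constant, it also holds for noise with independent logistic, Student-$t$ or Cauchy coordinates.

\section{Main results}\label{sec:results}

\subsection{A volume-preserving sampler}

\paragraph*{Parameters and time grid.}
Fix an even order $K\ge2$ and an accuracy $\delta\in(0,1/2)$. For a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\ell=\Big\lceil C_0\Big(K+\log\frac{dL}\delta\Big)\Big\rceil,\qquad
\eta=\frac r{\ell^3\sqrt d},\qquad \oM=M\ell,\qquad B=4\ell\,5^{K/2-1},\\
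h_0=\frac\eta{16\ell^2B\oM},\qquad
N=\Big\lceil\frac1{h_0}\Big(\frac d{h_0\delta}\Big)^{1/K}\Big\rceil.
\end{gathered}
\end{equation}
Here $\eta$ is the noise level, $\oM$ is the clipping level, and $B$ is the number of evaluations per step. Draw $u$ uniformly from $[0,1]$ and define
\[
t_0=0,\qquad t_n=\frac{n-1+u}N\quad(1\le n\le N),\qquad t_{N+1}=1.
\]
The step sizes $\Delta_n=t_{n+1}-t_n$ satisfy $\Delta_n\le1/N\le h_0$. The grid is shifted at random because Assumption~\ref{as:error} says nothing about any particular time.

\paragraph*{Sampling procedure.}
Let $\clip$ be the Euclidean projection onto the ball of radius $\oM$. For $j\in\cJ:=\{\pm1,\dots,\pm\ell\}$, define the weight
\[
c_j=(-1)^{j+1}\binom{2\ell}{\ell+j}\Big/\binom{2\ell}\ell
\]
and, for $\beta\in\R$ and $\tau\in[0,1]$, the \emph{shear}
\begin{equation}\label{eq:shear}
S_{j,\beta,\tau}(x,\xi)=\Big(x+\beta\,\clip\big(v_\tau(x+j\xi)\big),\ \ \xi-\frac\beta j\,\clip\big(v_\tau(x+j\xi)\big)\Big).
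\end{equation}
A shear uses one evaluation and leaves its evaluation point $x+j\xi$ unchanged.

For an interval from $t$ to $t+h$, where $h$ may be negative, we build maps $\Psi^{(k)}_{t,h}$ on pairs as follows.
\begin{itemize}
\item $\Psi^{(2)}_{t,h}$ applies $S_{j,\,c_jh/2,\,t+h/2}$ for each $j\in\cJ$ in increasing order, and then for each $j\in\cJ$ in decreasing order.
\item $\Psi^{(k+2)}_{t,h}$ applies $\Psi^{(k)}$ over five consecutive intervals, starting from $t$. Their signed lengths are $\theta_kh$, $\theta_kh$, $(1-4\theta_k)h$, $\theta_kh$, $\theta_kh$, where $\theta_k=1/(4-4^{1/(k+1)})$.
\end{itemize}
For $n=0,\dots,N$, the sampler draws an independent $\xi_n\sim\mathcal N(0,\eta^2I_d)$ and sets
\begin{equation}\label{eq:sampler}
Y_{n+1}=\text{first component of }\ \Psi^{(K)}_{t_n,\Delta_n}(Y_n,\xi_n).
\end{equation}
The output is $Y=Y_{N+1}$.

In effect the iterate moves with velocity $\sum_jc_jv(x+j\xi)$. For an analytic field this sum equals $v(x)$ up to an error exponentially small in $\ell$. The noise level $\eta$ therefore needs to shrink only logarithmically with the accuracy, which is what keeps the dependence on $\ev$ nearly linear.

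\subsection{Convergence guarantee and optimality}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:error} and~\ref{as:flow}, the output of the sampler \eqref{eq:sampler} satisfies
\begin{equation}\label{eq:tv}
\TV(p_Y,p_1)\le C\delta+C^K\ell^5\,\frac{\sqrt d\,\ev}r.
\end{equation}
The number of evaluations of $v$ is
\begin{equation}\label{eq:cost}
(N+1)B\le C^K\ell^{12}\sqrt d\,L\,\Big(\frac{d^{3/2}L}\delta\Big)^{1/K}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $M\ge r>0$, let $k\in\{1,\dots,d\}$, and let $0<\varepsilon\le cr/(k\sqrt{\log2k})$. There are two flows with the same $p_0$, both satisfying Assumption~\ref{as:flow}, with the following properties. The estimate $v\equiv0$ has $L^2(p_t)$ error at most $\varepsilon$ for both flows at every time. Every sampler that is given $v$ and $p_0$ has, for at least one of the two flows,
\[
\TV(p_Y,p_1)\ge c\sqrt k\,\varepsilon/r.
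\]
\end{theorem}

\begin{theorem}\label{thm:interp}
Under Assumptions~\ref{as:error} and~\ref{as:interp}, the sampler run with $r=1$ and $M=L=R$ satisfies \eqref{eq:tv} and \eqref{eq:cost}.
\end{theorem}

These statements have several consequences.
\begin{enumerate}
\item \emph{Optimal accuracy.} Suppose $\ev\le cr/(d\sqrt{\log2d})$. Take $k=d$ in Theorem~\ref{thm:lower} and $\delta=\sqrt d\,\ev/r$ in Theorem~\ref{thm:main}. The best worst-case error over all samplers is then $\sqrt d\,\ev/r$, up to logarithmic factors, whether the velocity error is measured in $L^1$ or in $L^2$.

For $\ev$ between $r/d$ and $r$, the largest admissible $k$ gives the lower bound $\sqrt{\ev/r}$, again up to logarithmic factors. This is the rate of uncompensated noise under an $L^2$ error. Theorem~\ref{thm:main} thus improves on that rate in the whole range where improvement is possible.

\item \emph{Evaluation complexity.} The cost is nearly linear in $\sqrt d\,L$, and its exponent in $1/\delta$ is arbitrarily small. Taking $K$ of order $\sqrt{\log(dL/\delta)}$ gives $\sqrt d\,L\exp\big(O(\sqrt{\log(dL/\delta)})\big)$ evaluations. A factor of the same subpolynomial size then multiplies $\ev$ in \eqref{eq:tv}.

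\item \emph{No regularity of the estimate.} The estimate may be discontinuous or unbounded. The bounds involve neither its Jacobian nor a factor $e^{L}$.

\item \emph{No smoothness of the data.} For interpolants with $R$ of order $\sqrt d$, Theorem~\ref{thm:interp} gives error $\widetilde O(\delta+\sqrt d\,\ev)$ with $\widetilde O(d^{1+2/K}\delta^{-1/K})$ evaluations. In this setting, $K=6$ improves both exponents of the Heun bound of \citet{liu-ode} and removes its Jacobian term. Their result has milder dependence on a vanishing noise level, and it needs only moments of the displacement.
\end{enumerate}

\section{Analysis}\label{sec:analysis}

We prove Theorems~\ref{thm:main} and~\ref{thm:interp} together. Since $C_0$ is large, $\ell$ exceeds any absolute constant that we need.

\subsection{Preliminaries}

\paragraph*{Properties of the update.}
The first lemma is proved in Appendix~\ref{app:basic}.

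\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every shear is a bijection of $\R^{2d}$ that preserves Lebesgue measure. Its inverse is obtained by changing the sign of $\beta$.
\item[(b)] We have $\Psi^{(K)}_{t,h}=S_B\circ\dots\circ S_1$ with $S_i=S_{j_i,\,\alpha_ih,\,t+\vartheta_ih}$. The numbers $j_i,\alpha_i,\vartheta_i$ do not depend on $(t,h)$, and they satisfy $|\alpha_i|\le1/2$ and $3^{-K/2}\le\vartheta_i\le1-3^{-K/2}$.
\item[(c)] If a $\C^d$-valued function $g$ is holomorphic near the disc $|\zeta|\le3\ell$ and $\|g\|\le\oM$ on the disc, then $\|\sum_{j\in\cJ}c_jg(j)-g(0)\|\le e^{-\ell}\oM$.
\end{enumerate}
\end{lemma}

\paragraph*{Order of the composition.}
We use the following classical result; see \citet{suzuki} and \citet[Sections II.4 and II.5]{hlw}.

\begin{fact}\label{fact}
Let $A_0,\dots,A_m$ be smooth vector fields. Compose their time-$h/2$ flows in the order $A_0,\dots,A_m,A_m,\dots,A_0$, and apply the five-fold recursion with coefficients $\theta_k$ for $k=2,4,\dots,K-2$. The resulting map and the time-$h$ flow of $\sum_iA_i$ have the same Taylor expansion in $h$ through degree $K$.
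\end{fact}

\subsection{Step 1: constructing an ideal update}

\paragraph*{Error decomposition.}
Define the \emph{ideal shears} $S^\star$ by replacing $v$ with $v^\star$ in \eqref{eq:shear}, keeping the clipping. Lemma~\ref{lem:basic} applies to them as well. Let $P_{t,h}$ be the Markov kernel of one step of \eqref{eq:sampler}, and let $P^\star_{t,h}$ be its ideal version. Markov kernels contract total variation. Hence, conditionally on the grid,
\begin{equation}\label{eq:decomp}
\TV(p_{Y\mid u},p_1)\le\sum_{n=0}^N\Big[\TV\big(p_{t_n}P_{t_n,\Delta_n},\,p_{t_n}P^\star_{t_n,\Delta_n}\big)+\TV\big(p_{t_n}P^\star_{t_n,\Delta_n},\,p_{t_{n+1}}\big)\Big].
\end{equation}
Each term starts from an exact marginal, so we never compare trajectories over more than one step.

\paragraph*{Regular pairs.}
Let $\varphi$ be the density of $\mathcal N(0,\eta^2I_d)$.

\begin{definition}
A pair $(x,\xi)\in\R^{2d}$ is \emph{regular at time $t$} if $\log p_{t'}(x')$ and $v^\star_{t'}(x')$ extend holomorphically to the tube
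\[
\big\{(x',t')=(x+\zeta\xi+w,\ t'):\ \zeta\in\C,\ w\in\C^d,\ |\zeta|<4\ell,\ \|w\|<\eta,\ |t'-t|<\eta/\oM\big\}
\]
and satisfy there
\begin{equation}\label{eq:regular}
|\log p_{t'}(x')-\log p_t(x)|\le1,\qquad\|v^\star_{t'}(x')\|\le\oM,\qquad|\xi\cdot v^\star_{t'}(x')|\le\ell^2\eta\oM.
\end{equation}
\end{definition}

The last inequality says that the velocity is nearly orthogonal to $\xi$, whose norm is about $\eta\sqrt d$. The next lemma is the only place where Assumptions~\ref{as:flow} and~\ref{as:interp} are used. It is proved in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:interp}, for each $t\in[0,1]$ there is a measurable set $\cR_t$ of pairs regular at time $t$ whose probability under $p_t\otimes\varphi$ is at least $1-3e^{-\ell}$.
\end{lemma}

\paragraph*{Local behavior of ideal shears.}
Put $\rho=\eta/(16\ell)$, so that $B\oM h_0=\rho/\ell$. Fix a pair $\omega_0=(x_0,\xi_0)$ that is regular at some time, and let $\cB(s)=\{\omega\in\C^{2d}:\|\omega-\omega_0\|_*<s\}$. If $(x,\xi)\in\cB(4\rho)$ and $|\zeta|\le3\ell$, then
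\begin{equation}\label{eq:intube}
\|(x+\zeta\xi)-(x_0+\zeta\xi_0)\|<4\rho(1+3\ell)\le\eta.
\end{equation}
So $x+\zeta\xi$ lies in the spatial part of the tube. At real points of the tube the clipping of $v^\star$ is inactive, so the ideal shears continue holomorphically. Each moves a point by at most $|\beta|\oM$. By induction on the number of shears we obtain the following property.
\begin{quote}
(H) Consider a composition of at most $B$ ideal shears, with complex coefficients $|\beta|\le h_0$ and complex times within $2h_0$ of the time at which $\omega_0$ is regular. It is holomorphic on $\cB(3\rho)$, jointly in the point and these parameters. Every partial composition moves points by at most $\rho$.
\end{quote}

\subsection{Step 2: controlling the error of one step}

Fix $0\le t\le t+h\le1$ with $h\le h_0$.

\paragraph*{Step 2.1: discretization error.}
For fixed $\xi$, the ideal step is close to the true flow map on a complex neighborhood of each regular point. Cauchy's estimate then compares their Jacobians. The details are in Appendix~\ref{app:disc}.

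\begin{lemma}\label{lem:disc}
We have $\TV(p_tP^\star_{t,h},\,p_{t+h})\lesssim d\,(h/h_0)^{K+1}+d\,e^{-\ell}$.
\end{lemma}

\paragraph*{Step 2.2: estimation error.}
We replace the ideal shears with the actual ones, one at a time. Given the evaluation point, both shears are translations, and they differ by the velocity error at that point. The conditional density being translated is smooth at scale about $\eta$. This gives the key estimate, proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
We have
\[
\TV(p_tP_{t,h},\,p_tP^\star_{t,h})\lesssim\frac{\ell h}\eta\sum_{i=1}^B\varepsilon_{t+\vartheta_ih}+Be^{-\ell}.
\]
\end{lemma}

\subsection{Step 3: summing over the steps}

We first average the estimation errors over the grid. Fix $\vartheta=\vartheta_i$. The interior steps give
\[
\E_u\sum_{n=1}^{N-1}\Delta_n\varepsilon_{t_n+\vartheta\Delta_n}=\int_{\vartheta/N}^{(N-1+\vartheta)/N}\varepsilon_t\dd t\le\ev.
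\]
The first step gives $\int_0^1\frac uN\varepsilon_{\vartheta u/N}\dd u\le\ev/\vartheta$. In the same way, the last step gives at most $\ev/(1-\vartheta)$. By Lemma~\ref{lem:basic}(b), the total is at most $3^{K/2+1}\ev$.

Insert Lemmas~\ref{lem:disc} and~\ref{lem:est} into \eqref{eq:decomp} and average over $u$. By convexity of total variation,
\[
\TV(p_Y,p_1)\lesssim\frac d{h_0}(Nh_0)^{-K}+(N+1)(d+B)e^{-\ell}+\frac{3^{K/2}\ell B}\eta\,\ev.
\]
The first term is at most $\delta$ by the choice of $N$. The third is at most $C^K\ell^5\sqrt d\,\ev/r$. Since $1/h_0=16\ell^6B\sqrt d\,L\le C^K\ell^7\sqrt d\,L$ and $K\ge2$, the definition of $N$ gives \eqref{eq:cost}. In particular, $(N+1)(d+B)\le C^K\ell^{12}(dL/\delta)^3$, so the second term is at most $\delta$ when $C_0$ is large. This proves Theorems~\ref{thm:main} and~\ref{thm:interp}. \qed

\section{Discussion}\label{sec:discussion}

We have shown that an average bound on the velocity error suffices to sample an analytic flow in total variation, at any order of accuracy. In the high-accuracy regime the resulting error $\sqrt d\,\ev/r$ is optimal up to logarithmic factors.

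Several questions remain. The lower bound concerns the attainable error, and we do not know whether $\sqrt d\,L$ evaluations are necessary. It also does not apply to the smaller class of interpolants, where a better factor than $\sqrt d$ may be possible. Our cost is subpolynomial in $1/\delta$ but not polylogarithmic. Finally, the constants and logarithmic factors are large, and we have not tested whether short versions of the update help in practice.

\appendix

\section{Proof of lemmas for Theorems~\ref{thm:main} and~\ref{thm:interp}}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\paragraph{Part (a).}
The linear change of variables $(x,\xi)\mapsto(y,\xi)$ with $y=x+j\xi$ has determinant one. In these variables the shear is $(y,\xi)\mapsto(y,\ \xi-\frac\beta j\clip(v_\tau(y)))$, a translation on each fiber $\{y\}\times\R^d$. It preserves measure by Fubini's theorem, and the opposite translation inverts it.

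\paragraph{Part (b).}
We have $1/3<\theta_k<1/2$. Thus each of the five intervals in the recursion has length between $|h|/3$ and $|h|$. Their endpoints sit at the fractions $0,\theta_k,2\theta_k,1-2\theta_k,1-\theta_k,1$ of the parent interval, all of which lie in $[0,1]$. By induction, $\Psi^{(K)}_{t,h}$ consists of $5^{K/2-1}$ maps $\Psi^{(2)}$ over subintervals of length between $3^{1-K/2}|h|$ and $|h|$. Each uses $4\ell$ shears, evaluated at the midpoint of its subinterval. Since $|c_j|\le1$, the claims follow.

\paragraph{Part (c).}
The central difference $\sum_{j=-\ell}^\ell(-1)^j\binom{2\ell}{\ell+j}g(j)$ vanishes for polynomials $g$ of degree below $2\ell$. For these, $\sum_jc_jg(j)=g(0)$. For general $g$, Cauchy's estimate bounds the Taylor remainder at $|j|\le\ell$ by $\oM\sum_{m\ge2\ell}3^{-m}=\frac32\,9^{-\ell}\oM$. The total error is at most $3\ell\,9^{-\ell}\oM\le e^{-\ell}\oM$. \qed

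\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

By Gaussian concentration, the event
\[
\mathcal G=\big\{\|\xi\|\le3\eta\sqrt{d\ell}\big\}
\]
has probability at least $1-e^{-\ell}$.

\paragraph{The case of Assumption~\ref{as:flow}.}
Put $r_0=r/\ell$ and apply the assumption with $q=\ell$. Outside a set of probability $e^{-\ell}$, the point $x$ is such that the first two bounds in \eqref{eq:regular} hold for $\|x'-x\|<r_0$ and $|t'-t|<r_0/\oM$. Fix such an $x$. We have $\eta/r_0\le\ell^{-2}$, and on $\mathcal G$,
\begin{equation}\label{eq:room}
8\ell\|\xi\|\le24\,\ell^{-1/2}r_0\le r_0/4.
\end{equation}
So the tube lies inside this domain, and only the third bound in \eqref{eq:regular} remains.

For $\|x'-x\|\le r_0/2$, Cauchy's estimates give
\[
\|\nabla v_t^\star(x')\|\le\frac{2\oM}{r_0},\qquad\|\nabla\log p_t(x')\|\le\frac2{r_0},\qquad|\partial_t\log p_t(x')|\le\frac{\oM}{r_0}.
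\]
Equation \eqref{eq:cont} reads $\dive v^\star=-\partial_t\log p-v^\star\cdot\nabla\log p$, and this identity continues holomorphically. Hence $|\dive v_t^\star(x')|\le3\oM/r_0$.

Condition on $\|\xi\|=s\le3\eta\sqrt{d\ell}$, so that $\xi$ is uniform on a sphere. For $|\zeta|\le8\ell$, let $g_\zeta(\xi)=\xi\cdot v_t^\star(x+\zeta\xi)$. By the divergence theorem, $\E g_\zeta$ equals $s^2/d$ times the average of $\zeta\dive v_t^\star(x+\zeta y)$ over the ball $\|y\|\le s$. Therefore
\[
|\E g_\zeta|\le9\eta^2\ell\cdot8\ell\cdot3\oM/r_0\lesssim\eta\oM.
\]
By \eqref{eq:room}, $g_\zeta$ is Lipschitz on that ball with constant at most $\oM+8\ell s\cdot2\oM/r_0\le2\oM$. Concentration on the sphere \citep[Theorem 5.1.4]{vershynin} states that a $G$-Lipschitz function $g$ on the sphere of radius $s$ satisfies $\|g-\E g\|_{L^q}\lesssim Gs\sqrt{q/d}$ for $q\ge1$. This yields $\|g_\zeta\|_{L^\ell}\lesssim\ell\eta\oM$.

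By Cauchy's formula, $\sup_{|\zeta|\le4\ell}|g_\zeta|$ is at most twice the average of $|g_\zeta|$ over the circle $|\zeta|=8\ell$. Minkowski's and Markov's inequalities then show that
\[
\sup_{|\zeta|\le4\ell}|g_\zeta(\xi)|\le C\ell\eta\oM
\]
with conditional probability at least $1-e^{-\ell}$. Finally, by Cauchy's estimates, a shift by $\|w\|<\eta$ in space and by less than $\eta/\oM$ in time changes $v^\star$ by at most $C\oM\eta/r_0$. Since $\|\xi\|\le r_0$, it changes $\xi\cdot v^\star$ by at most $C\eta\oM$. The third bound in \eqref{eq:regular} follows because $\ell$ is large. The three exceptional events have total probability at most $3e^{-\ell}$.

\paragraph{The case of Assumption~\ref{as:interp}.}
Now $\eta=\ell^{-3}d^{-1/2}$ and $\oM=R\ell$. For real $z$ and complex $a$ with $\|\im a\|<1$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|V(z+a)-V(z)-a\cdot\nabla V(z)|\le\|a\|^2/2.
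\end{equation}
For real $a$ this implies $f(z+a)\ge f(z)e^{-a\cdot\nabla V(z)-\|a\|^2/2}$. Integrating over $z$ gives the known bound $\E e^{-a\cdot\nabla V(Z)}\le e^{\|a\|^2/2}$ \citep{negrea}. Consequently, for $q\ge1$,
\begin{equation}\label{eq:subg}
\|a\cdot\nabla V(Z)\|_{L^q}\lesssim\|a\|\sqrt q,\qquad\big\|\,\|\nabla V(Z)\|\,\big\|_{L^q}\lesssim\sqrt{dq}.
\end{equation}
Integrating the same inequality over $a$ gives $f\le(2\pi)^{-d/2}$ on $\R^d$. By \eqref{eq:taylor} with imaginary $a$, $f$ is then bounded on $\{\|\im z\|<1\}$. So the functions
\[
p_{t'}(x')=\E f(x'-I_{t'}),\qquad p_{t'}(x')v^\star_{t'}(x')=\E\big[\dot I_{t'}f(x'-I_{t'})\big]
\]
are holomorphic for $\|\im x'\|+R|t'-t|<1$. Differentiating them verifies \eqref{eq:cont}.

Work on $\mathcal G$, and let $(x',t')$ be in the tube of $(x,\xi)$. Given $X_t=x$, we can write $x'-I_{t'}=Z+a$ with
\[
a=\zeta\xi+w',\qquad\|w'\|\le\eta+R\eta/\oM\le2\eta,\qquad\|a\|\le14\,\ell^{-3/2}.
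\]
Set $F=f(Z+a)/f(Z)$. By Bayes' formula,
\begin{equation}\label{eq:bayes}
\frac{p_{t'}(x')}{p_t(x)}=\E[F\mid X_t=x],\qquad\frac{p_{t'}(x')v^\star_{t'}(x')}{p_t(x)}=\E[F\dot I_{t'}\mid X_t=x].
\end{equation}
By \eqref{eq:taylor}, uniformly over the tube, $|F-1|\le D:=e^H-1$, where
\[
H=4\ell\,|\xi\cdot\nabla V(Z)|+2\eta\|\nabla V(Z)\|+98\,\ell^{-3}.
\]
For each $\xi\in\mathcal G$, \eqref{eq:subg} gives $\|H\|_{L^q}\lesssim\ell^{-3/2}\sqrt q$ for all $q\ge1$. Hence $\|e^H\|_{L^{4\ell}}\lesssim1$, and $D\le He^H$ gives $\|D\|_{L^{2\ell}}\lesssim1/\ell$.

Next let $G=\xi\cdot\dot I_t/(R\eta)$. Given the path, $G$ is a centered Gaussian of variance at most one, so $\|G\|_{L^{2\ell}}\lesssim\sqrt\ell$. Schwarz's lemma on the disc of radius $1/R$ gives $\|\dot I_{t'}-\dot I_t\|\le2R^2|t'-t|\le R\eta$. Since $\|\xi\|\le1$ on $\mathcal G$,
\[
|\xi\cdot\dot I_{t'}|\le R\eta\,(1+|G|).
\]
By Cauchy--Schwarz, $\|\mathbf 1_{\mathcal G}(1+|G|)(1+D)\|_{L^\ell}\lesssim\sqrt\ell$. Conditional expectation contracts $L^\ell$. Markov's inequality therefore shows that each of the bounds
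\[
\E[D\mid X_t,\xi]\le\tfrac12,\qquad\E[(1+|G|)(1+D)\mid X_t,\xi]\le\ell
\]
fails on $\mathcal G$ with probability at most $(C/\sqrt\ell)^\ell\le e^{-\ell}$.

When both hold, \eqref{eq:bayes} gives $|p_{t'}(x')/p_t(x)-1|\le1/2$ throughout the tube. So $\log p$ and $v^\star$ are holomorphic there, and
\[
|\log p_{t'}(x')-\log p_t(x)|\le\log2,\qquad\|v^\star_{t'}(x')\|\le3R,\qquad|\xi\cdot v^\star_{t'}(x')|\le2\ell R\eta.
\]
These imply \eqref{eq:regular}. \qed

\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

Let $T_\xi(x)$ be the first component of the ideal step applied to $(x,\xi)$, so that $p_tP^\star_{t,h}=\E_\xi[(T_\xi)_\#p_t]$. Put
\[
\kappa=2(h/h_0)^{K+1}+e^{-\ell}.
\]
We may assume $\kappa\le1/2$, since otherwise the lemma is trivial. Fix $\omega_0=(x_0,\xi_0)\in\cR_{t+h}$.

\paragraph{Comparison with the true flow map.}
Regard time as an additional coordinate $\tau$. Near $\omega_0$, the ideal step is the composition in Fact~\ref{fact} for the time translation $A_0$ and the fields
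\[
A_j(x,\xi,\tau)=c_j\big(v^\star_\tau(x+j\xi),\ -v^\star_\tau(x+j\xi)/j,\ 0\big),\qquad j\in\cJ.
\]
Indeed, $x+j\xi$ and $\tau$ are constant along $A_j$, so the flow of $A_j$ is an ideal shear. The sum of these fields defines the system
\begin{equation}\label{eq:avg}
\dot x=\sum_jc_jv^\star_\tau(x+j\xi),\qquad\dot\xi=-\sum_j\frac{c_j}jv^\star_\tau(x+j\xi),\qquad\dot\tau=1.
\end{equation}
Its speed in $(x,\xi)$ is at most $2\ell\oM\le B\oM$ on $\cB(4\rho)$. Start it at time $t$ from a point of $\cB(3\rho)$. By Cauchy's existence theorem, the solution is holomorphic in the elapsed time $s$ for $|s|\le h_0$, and $(x,\xi)$ moves by at most $\rho$. By (H), the same holds for the ideal step with complex step size $s$.

The difference of the two is bounded by $2\rho$ and vanishes to order $K+1$ at $s=0$. For real starting points this is Fact~\ref{fact}, and it extends to complex ones by the identity theorem. By Schwarz's lemma, the difference at $s=h$ is at most $2\rho(h/h_0)^{K+1}$.

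By \eqref{eq:intube} and Lemma~\ref{lem:basic}(c), the solution of \eqref{eq:avg} satisfies $\|\dot x-v^\star_\tau(x)\|\le e^{-\ell}\oM$. Let $\Phi$ be the local flow map of $v^\star$ from time $t$ to time $t+h$. On $\|x-x_0\|<4\rho$, the field $v^\star$ is $(2\oM/\eta)$-Lipschitz. Gr\"onwall's inequality over this one step shows that the $x$-component of \eqref{eq:avg} ends within $2h\oM e^{-\ell}\le\rho e^{-\ell}$ of $\Phi(x)$. Altogether,
\[
\|T_{\xi_0}(x)-\Phi(x)\|\le\kappa\rho\qquad\text{for all complex $x$ with }\|x-x_0\|<3\rho.
\]

\paragraph{Comparison of densities.}
The map $W=T_{\xi_0}\circ\Phi^{-1}$ is holomorphic on $\|x-x_0\|<2\rho$ and satisfies $\|W(x)-x\|\le\kappa\rho$ there. By Cauchy's estimate, $\|\nabla W-I_d\|\le\kappa$ on the real ball $U=\{\|x-x_0\|\le\rho\}$. By the contraction principle, every real $y$ with $\|y-x_0\|<\rho/2$ has a unique preimage $x\in U$, and $\|x-y\|\le\kappa\rho$.

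By \eqref{eq:cont} and Liouville's formula, $\Phi^{-1}$ carries the restriction of $p_{t+h}$ to $U$ onto a restriction of $p_t$. Hence $(T_{\xi_0})_\#p_t\ge W_\#(p_{t+h}\mathbf 1_U)$. Since $\log p_{t+h}$ is $(1/\rho)$-Lipschitz on $U$, the right side has density at $y$ equal to
\[
\frac{p_{t+h}(x)}{\det\nabla W(x)}\ge e^{-\kappa}(1+\kappa)^{-d}p_{t+h}(y)\ge\big(1-(d+1)\kappa\big)p_{t+h}(y).
\]
For fixed $\xi_0$, this inequality of measures holds on a neighborhood of every $x_0$ with $(x_0,\xi_0)\in\cR_{t+h}$. It therefore holds on the union of these neighborhoods, by passing to a countable subcover. It follows that
\[
\TV\big((T_{\xi_0})_\#p_t,\ p_{t+h}\big)\le(d+1)\kappa+\mathbb P_{X\sim p_{t+h}}\{(X,\xi_0)\notin\cR_{t+h}\}.
\]
Average over $\xi_0$ and apply Lemma~\ref{lem:regular}. \qed

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

\paragraph{Replacing one shear at a time.}
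Let $Q=p_t\otimes\varphi$, and let $Q_i$ be the density of $(S_i^\star\circ\dots\circ S_1^\star)_\#Q$, with $Q_0=Q$. The laws $(S_B\circ\dots\circ S_{i+1})_\#Q_i$, for $i=0,\dots,B$, interpolate between the actual step and the ideal step. By the triangle inequality and contraction of total variation,
\begin{equation}\label{eq:hybrid}
\TV(p_tP_{t,h},\,p_tP^\star_{t,h})\le\sum_{i=1}^B\TV\big((S_i^\star)_\#Q_{i-1},\ (S_i)_\#Q_{i-1}\big).
\end{equation}
Fix $i$ and write $j=j_i$, $\tau=t+\vartheta_ih$ and $b=\clip(v^\star_\tau)-\clip(v_\tau)$. Projection onto a ball is nonexpansive, so
\[
\|b\|\le2\oM,\qquad\int\|b(y)\|\,p_\tau(y)\dd y\le\varepsilon_\tau.
\]
For $\omega=(x,\xi)$, let $y=x+j\xi$. Both shears fix $y$, and therefore
\[
S_i^{-1}S_i^\star(\omega)=\omega+\Gamma,\qquad\Gamma:=\alpha_ih\,\big(b(y),\,-b(y)/j\big).
\]
By Lemma~\ref{lem:basic}(a), the two measures in the $i$th term of \eqref{eq:hybrid} have densities $Q_{i-1}\circ(S_i^\star)^{-1}$ and $Q_{i-1}\circ S_i^{-1}$. After a change of variables by $S_i^\star$, that term equals
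\begin{equation}\label{eq:term}
\int\big(Q_{i-1}(\omega)-Q_{i-1}(\omega+\Gamma)\big)_+\dd\omega.
\end{equation}
Let $\Theta=(S^\star_{i-1}\circ\dots\circ S_1^\star)^{-1}$, so that $Q_{i-1}=Q\circ\Theta$. The points $\omega$ with $\Theta(\omega)\notin\cR_t$ contribute at most $Q(\cR_t^{\mathrm c})\le3e^{-\ell}$ to \eqref{eq:term}.

\paragraph{Smoothness of the intermediate density.}
Suppose now that $\omega_0=(x_0,\xi_0):=\Theta(\omega)\in\cR_t$. We have $\|\omega-\omega_0\|_*\le B\oM h/2$ and $\|\Gamma\|_*\le\oM h$, so both $\omega$ and $\omega+\Gamma$ lie in $\cB(\rho)$. The map $\Theta$ is itself a composition of ideal shears, so (H) applies to it. For $\omega'=(x',\xi')\in\cB(3\rho)$, write $\Theta(\omega')=(x'',\xi'+\gamma)$ and define the holomorphic function
\[
\Lambda(\omega')=\log p_t(x'')-\log p_t(x')-\frac{2\,\xi_0\cdot\gamma+2(\xi'-\xi_0)\cdot\gamma+\gamma\cdot\gamma}{2\eta^2}.
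\]
At real points, $\Lambda=\log Q_{i-1}-\log Q$.

The vector $\gamma$ is a sum of at most $B$ values of $v^\star$ on the tube, with coefficients of size at most $h_0$. By \eqref{eq:regular} and \eqref{eq:param},
\[
\|\gamma\|\le\rho,\qquad|\xi_0\cdot\gamma|\le Bh_0\,\ell^2\eta\oM=\eta^2/16.
\]
The numerator in $\Lambda$ is thus at most $\eta^2/8+7\rho^2\le\eta^2$ in modulus. The difference of logarithms is at most $2$. Hence $|\Lambda|\le3$ on $\cB(3\rho)$, and by Cauchy's estimate $\Lambda$ is $\frac3{2\rho}$-Lipschitz on $\cB(\rho)$.

We draw two conclusions. First, $(x,t)$ and $(y,\tau)$ both lie in the tube, so
\begin{equation}\label{eq:ratio}
Q_{i-1}(\omega)\le e^3p_t(x)\varphi(\xi)\le e^5p_\tau(y)\varphi(\xi).
\end{equation}
Second, write $\log Q_{i-1}=\Lambda+\log p_t+\log\varphi$. The function $\log p_t$ is $(1/\rho)$-Lipschitz near $x_0$, and $\log\varphi$ is an explicit quadratic. Using $\|\Gamma\|_*\le\min\{\rho,h\|b(y)\|\}$, we get
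\begin{equation}\label{eq:logdiff}
|\log Q_{i-1}(\omega)-\log Q_{i-1}(\omega+\Gamma)|\le\frac{3h\|b(y)\|}\rho+\frac{h\,|\xi\cdot b(y)|}{\eta^2}.
\end{equation}

\paragraph{Integration.}
For positive numbers $A,A'$ we have $(A-A')_+\le A\,|\log A-\log A'|$. Combine this with \eqref{eq:ratio} and \eqref{eq:logdiff}, extend the integral to all of $\R^{2d}$, and change variables from $(x,\xi)$ to $(y,\xi)$. The remaining part of \eqref{eq:term} is at most
\[
e^5h\iint p_\tau(y)\varphi(\xi)\Big(\frac{3\|b(y)\|}\rho+\frac{|\xi\cdot b(y)|}{\eta^2}\Big)\dd\xi\dd y\le e^5h\Big(\frac3\rho+\frac1\eta\Big)\varepsilon_\tau\lesssim\frac{\ell h}\eta\,\varepsilon_\tau.
\]
Here we used $\int|\xi\cdot b(y)|\varphi(\xi)\dd\xi\le\eta\|b(y)\|$, which holds because $b(y)$ does not depend on $\xi$. Summing over $i$ in \eqref{eq:hybrid} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

By rescaling space we may take $r=1$. Assumption~\ref{as:flow} becomes weaker as $M$ grows, so we may also take $M=1$. The construction uses a function whose Laplacian is typically $\sqrt k$ times larger than its gradient, and which stays small on a complex neighborhood of $\R^d$ of unit width.

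Let $D=C_1\sqrt{k\log2k}$ for a large absolute constant $C_1$. Put $\lambda=1/(8D\sqrt d)$, and let
\[
p_0(x)\propto\prod_{i=1}^d\frac1{\cosh(\lambda x_i)}.
\]
Since $|\tanh z|\le1$ for $|\im z|\le\pi/4$,
\begin{equation}\label{eq:flat}
\|\nabla\log p_0(z)\|\le\frac1{8D}\qquad\text{for }\|\im z\|\le1.
\end{equation}

\paragraph{Step 1: a random eigenfunction.}
For independent uniform signs $(\sigma_A)_{A\subseteq\{1,\dots,k\}}$, define
\[
\psi(z)=\sum_A\sigma_Ae_A(z),\qquad e_A(z)=\prod_{i\in A}\sin z_i\prod_{i\le k,\ i\notin A}\cos z_i.
\]
Then $\dive\nabla\psi=-k\psi$. Moreover,
\[
\sum_A|e_A(z)|^2=\prod_{i\le k}\cosh(2\im z_i)\le e^{2\|\im z\|^2},
\]
and this sum equals $1$ at real points. We claim that some choice of signs satisfies
\begin{equation}\label{eq:psi}
\sup_{\|\im z\|\le2}|\psi(z)|\le D,\qquad\int\|\nabla\psi\|^2p_0\le20k,\qquad\int|\psi|\,p_0\ge\frac1{2\sqrt2}.
\end{equation}

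For the first bound, view $\psi$ as a function on $\C^k$ with period $2\pi$ in each variable, and let $m=\lceil k\log12k\rceil$. The function $|\psi|^{2m}$ is subharmonic, so its value at $z$ is at most its average over the unit ball around $z$. That ball has volume $\pi^k/k!$. If $\|\im z\|\le2$, then modulo the periods it embeds in the set $\{\operatorname{Re}z\in[0,2\pi]^k,\ \|\im z\|\le3\}$, whose volume is at most $(12\pi)^k$. On this set Khintchine's inequality gives $\E|\psi(z)|^{2m}\le(Cm)^m$. Therefore
\[
\E\sup_{\|\im z\|\le2}|\psi(z)|^{2m}\le(12k)^k(Cm)^m\le(eCm)^m.
\]
For large $C_1$, the first bound in \eqref{eq:psi} fails with probability at most $1/20$.

For the second bound, $\E\|\nabla\psi(x)\|^2=k$ at every real $x$. By Markov's inequality, it also fails with probability at most $1/20$.

For the third, let $J=\int|\psi|p_0$. Khintchine's inequality with its sharp constant gives $\E J\ge1/\sqrt2$, and $\E J^2\le1$ by Jensen's inequality. By the Paley--Zygmund inequality, $J\ge1/(2\sqrt2)$ with probability at least $1/8$. Since $1/8>2/20$, the claim follows.

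Fix such signs. By Cauchy's estimate, $\|\nabla\psi(z)\|\le D$ for $\|\im z\|\le1$.

\paragraph{Step 2: the two flows.}
The first flow is $p_t\equiv p_0$ with zero velocity. It satisfies Assumption~\ref{as:flow} by \eqref{eq:flat}. For the second, let $a=\varepsilon/(5\sqrt k)$ and define
\[
g=k\psi-\nabla\log p_0\cdot\nabla\psi,\qquad\widetilde p_t=(1+tag)\,p_0,\qquad\widetilde v^{\,\star}_t=\frac{a\nabla\psi}{1+tag}.
\]
We have $\dive(p_0\nabla\psi)=-p_0g$. So \eqref{eq:cont} holds and $\int p_0g=0$.

For $\|\im z\|\le1$ we have $|g(z)|\le kD+1/8\le2kD$. The hypothesis on $\varepsilon$, with $c$ small, gives $a\le1/(32kD)$. Thus $|tag(z)|\le1/8$ for all complex $|t|\le2$. In particular, each $\widetilde p_t$ is a positive probability density. For real $x$, $t\in[0,1]$, $\|x'-x\|<1$ and $|t'-t|<1$,
\[
|\log\widetilde p_{t'}(x')-\log\widetilde p_t(x)|\le\tfrac18+\tfrac27\le1,\qquad\|\widetilde v^{\,\star}_{t'}(x')\|\le\tfrac87aD\le1.
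\]
So the second flow also satisfies Assumption~\ref{as:flow}, at every point.

\paragraph{Step 3: indistinguishability.}
The estimate $v\equiv0$ is exact for the first flow. For the second, \eqref{eq:psi} gives
\[
\int\|\widetilde v^{\,\star}_t\|^2\,\widetilde p_t\le\tfrac87a^2\cdot20k\le\varepsilon^2.
\]
On the other hand,
\[
\TV(p_1,\widetilde p_1)=\frac a2\int|g|\,p_0\ge\frac a2\Big(\frac k{2\sqrt2}-\frac18\Big)\ge\frac{ak}{10}=\frac{\sqrt k\,\varepsilon}{50}.
\]
A sampler receives the same $v$ and $p_0$ for both flows, so its output has the same law in both cases. By the triangle inequality, its error is at least $\sqrt k\,\varepsilon/100$ for one of them. \qed

\end{document}
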